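# Regularized Risk Minimization with Multivariate Scores: Smoothed Gradients in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accelerated gradient methods can train max-margin models for multivariate scores such as $F_1$ once the risk is smoothed by an entropy prox-function. However, the known algorithm for the smoothed gradient takes time quadratic in the number $n$ of examples. We reduce this to $O(nB\log^2 n)$ operations on numbers of $O(B)$ bits. Here $B$ is only logarithmic in $n$, the magnitude of the inputs, the inverse accuracy and the inverse smoothing parameter. The result holds for every semialgebraic function of the contingency table, and all marginal probabilities are obtained with small relative error. The main tool is a tiling of Monge matrices which extends matrix searching from maxima to sums of exponentials. We also show that the Monge property alone does not suffice, and that a loss depending on three counts instead of two requires essentially quadratic time under the $(\min,+)$-convolution conjecture.

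## 1 Introduction

Classifiers for retrieval and for imbalanced data are often judged by scores that do not decompose over the examples. For such scores, Joachims [2] proposed the regularized risk minimization problem

$$
\min_{\mathbf w}\ \frac\lambda2\|\mathbf w\|^2+R(\mathbf w),\qquad 
R(\mathbf w):=\max_{S\subseteq[n]}\Big\{\Delta(b(S),c(S))-\frac2n\sum_{i\in S}y_i\langle \mathbf w,\mathbf x_i\rangle\Big\}.
$$

The training set $\{(\mathbf x_i,y_i)\}_{i=1}^n$ has $n_+\ge1$ positive and $n_-\ge1$ negative examples. A candidate labeling is identified with the set $S$ of examples on which it errs. It has $b(S)$ false negatives and $c(S)$ false positives, and $\Delta$ is a loss on this contingency table, for instance $1-F_1$.

Zhang, Saha and Vishwanathan [1, Section 5.4] applied Nesterov's smoothing [3] to $R$ with the entropy prox-function. For a smoothing parameter $\mu>0$, put

$$
\theta_i:=-\frac2\mu y_i\langle\mathbf w,\mathbf x_i\rangle,\qquad K:=\frac n\mu\Delta,\qquad
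Z:=\sum_{S\subseteq[n]}\exp\Big(K(b(S),c(S))+\sum_{i\in S}\theta_i\Big).\tag{1}
$$

Let $p_i$ be the fraction of $Z$ contributed by the sets containing $i$. The smoothed risk (up to an additive constant) and its gradient are

$$
R_\mu(\mathbf w)=\frac\mu n\log Z,\qquad \nabla R_\mu(\mathbf w)=-\frac2n\sum_i p_iy_i\mathbf x_i .\tag{2}
$$

The dynamic program of [1] computes $Z$ and all $p_i$ in $O(n^2)$ time and space. Later work obtained cheap smoothings of the precision/recall break-even point and the ROC area [4]. For $F_1$ the quadratic cost remained, and it has motivated mini-batch methods [5] and different surrogates [6]. We know of no subquadratic algorithm for (2).

We ask whether this cost is necessary, particularly for the small values of $\mu$ that an accurate solution requires. There are two obstacles.

The first is the range of the numbers. The dynamic program builds elementary symmetric polynomials of the $e^{\theta_i}$. In exact arithmetic, a tree of fast Fourier transforms (FFTs) does so in $O(n\log^2n)$ operations [7]. But FFT errors are relative to the largest coefficient, and the factor $e^K$ can make an exponentially smaller coefficient decisive. Rescaling along the Newton polygon [8] repairs the product of two log-concave sequences. The backward pass, however, involves sequences that need not be log-concave.

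The second obstacle is the sum over all tables $(b,c)$. Quadratically many of them can carry comparable weight, so pruning is insufficient. Low-rank expansions of $e^K$, on the other hand, deteriorate as $\mu\to0$.

Our main contribution is an algorithm that overcomes both obstacles (Theorem 9). It rests on a structural fact: the nearly maximal entries in the rows of a Monge matrix can be covered by squares of near-linear total side length, on each of which the matrix is close to a row function plus a column function. Each square can then be summed by an FFT or by interpolation. Our second contribution is a pair of lower bounds that delimit the result. Table 1 gives a summary.

| Loss | Earlier | This paper |
|---|---|---|
| $F_1$ or any semialgebraic loss, $\mu>0$ | $O(n^2)$ [1] | $O(nB\log^2n)$ |
| The same losses, $\mu=0$ | $O(n^2)$ [2] | $O(n\log n)$ |
| Monotone Monge black box, $\mu>0$ | $O(n^2)$ [1] | $\Omega(n^2)$ |
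| Polynomial in three counts, $\mu>0$ | $O(n^3)$ by enumeration | $O(n^2B\log^2n)$; exponent conditionally optimal |

*Table 1. Cost of one gradient or subgradient, given the outputs $\langle\mathbf w,\mathbf x_i\rangle$.*

Several ingredients have precedents. Row maxima of Monge matrices can be found in linear time [9], and a near-linear bound for $\mu=0$ can also be derived from the theory of envelopes [10]. The substance of our result is the case $\mu>0$. Bringmann and Cassis [11] cover a near-optimal band by dyadic boxes in the $(\min,+)$-convolution of two near-convex sequences; our tiling applies to every Monge matrix. Removing row and column terms from an exponent before interpolating is familiar from butterfly algorithms [12]. Gupta et al. [13] combine pruning with polynomial approximation to compute attention at any temperature in fixed dimension, where the exponent is bilinear.

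**Outline of the paper.** Section 2 states the computational model and the assumption on $\Delta$. Section 3 constructs the tiling, and Section 4 sums over the tiles. Section 5 gives examples and assembles the gradient algorithm. Section 6 proves the lower bounds.

## 2 Preliminaries

### 2.1 Precision

Fix an integer $B\ge2$ such that
$$
n<2^B,\qquad |\theta_i|\le2^B,\qquad |K(b,c)|\le 2^B\ \text{ for all integer tables }(b,c).
$$
An *operation* is an arithmetic operation, a comparison, an elementary function, or an evaluation of $\theta_i$ or $K(b,c)$, on fixed or floating point numbers of $O(B)$ bits. Very large and very small positive quantities are stored through their logarithms. A positive number is *computed to $B$ bits* if its logarithm is found with additive error $O(2^{-B})$. Replacing $B$ by a constant multiple affects only the constants in our bounds.

We use two standard facts.

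**Property 1.** If each $a_j$ changes by at most $\epsilon$, then so does $\log\sum_je^{a_j}$.

**Property 2** (see [14, Section 4.3.3]). Two sequences of $s\le 2^{O(B)}$ fixed point numbers of $O(B)$ bits can be convolved exactly by the FFT in $O(s\log s)$ operations.

### 2.2 Assumption on the loss

We regard $\Delta$ as a function on the real box $[0,n_+]\times[0,n_-]$, and restrict only its mixed derivative.

**Assumption 1.** We are given nonzero polynomials $q(b,c)$ and $G(b,c,T)$, of degree at most a constant $D$ and with integer coefficients of $O(B)$ bits. On the set of interior points of the box where $q\ne0$, the function $\Delta$ is $C^2$ and
$$
G\big(b,c,\partial_b\partial_c\Delta(b,c)\big)=0 .
$$

Deleting repeated factors does not change the zeros of $G$, so we take $G$ to be square-free. Section 5 verifies the assumption for all semialgebraic losses. Note that $q$ and $G$ do not depend on $\mu$ or $\mathbf w$.

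**Notations.** We write $[n]=\{1,\dots,n\}$. Matrix indices start at $0$. A *block of side $s$* is a set of $s\times s$ consecutive entries, where $s$ is a power of two dividing the first row and column indices. These two indices form its *corner*. A block of side $s>1$ splits into four blocks of side $s/2$. Constants in $O(\cdot)$ may depend on $D$, and logarithms in such bounds are understood to be at least $1$.

## 3 Tiling a Monge Matrix

**Definition 1.** For a real matrix $M$, the *mass* of a rectangle $[x,x']\times[y,y']$ is
$$
M(x,y)+M(x',y')-M(x,y')-M(x',y).
$$
We call $M$ *Monge* if all masses are nonnegative.

The opposite sign convention reduces to this one by reversing the columns. Adding a row function or a column function leaves all masses unchanged. Mass is additive when a rectangle is cut, so in a Monge matrix it is monotone under inclusion. The mass of a block is that of the rectangle spanned by its entries.

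In this section $M$ is an $m\times m$ Monge matrix, where $m\le2^B$ is a power of two. Its entries can be read with additive error at most
$$
\delta:=\frac1{8(B+1)}.\tag{3}
$$
Let $E(x)$ be the maximum of row $x$, and let $E_Q(x)$ be its maximum within a block $Q$.

**Lemma 1.** For a block $Q$ of side $s$, all $E_Q(x)$ can be estimated within $1/4$ in $O(s\log s)$ operations.

*Proof.* Scan the middle row $x_0$, and let $\hat y$ be the column with the largest reading. If $x<x_0$ and $y>\hat y$, or if $x>x_0$ and $y<\hat y$, the Monge property gives
$$
M(x,y)-M(x,\hat y)\le M(x_0,y)-M(x_0,\hat y)\le2\delta .
$$
Recurse on the earlier rows with the columns $y\le\hat y$, and on the later rows with the columns $y\ge\hat y$. Each level costs $O(s)$ and contributes error at most $2\delta$. There are at most $1+\log_2s\le B+1$ levels. ∎

Write $\hat E$ and $\hat E_Q$ for these estimates.

> **Algorithm 1: Tiling.** Compute $\hat E$, and visit the whole matrix. To visit a block $Q$:
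> 1. If $\hat E_Q(x)<\hat E(x)-2B-\frac12$ for every row $x$ of $Q$, discard $Q$.
> 2. Otherwise, if the mass of $Q$ computed from the readings is at most $4B+3$, output $Q$ as a *tile*.
> 3. Otherwise, split $Q$ and visit its four parts.

Blocks of side $1$ have mass zero, so the algorithm terminates. Its efficiency comes from the following lemma.

**Lemma 2.** Algorithm 1 splits at most $4m/s$ blocks of side $s$.

*Proof.* Allowing for the estimation errors, a split block has mass greater than $4B+2$ and contains an entry with
$$
M(x,y)\ge E(x)-2B-1.\tag{4}
$$
Group the blocks of side $s$ into antidiagonals according to the sum of their corner indices. There are fewer than $2m/s$ antidiagonals.

Suppose one of them contains three split blocks $Q_1,Q_2,Q_3$, listed with rows increasing and hence columns decreasing. Choose $(x_1,y_1)\in Q_1$ and $(x_3,y_3)\in Q_3$ satisfying (4). The rectangle $[x_1,x_3]\times[y_3,y_1]$ contains $Q_2$, but its mass is
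$$
\big[M(x_1,y_3)-M(x_1,y_1)\big]+\big[M(x_3,y_1)-M(x_3,y_3)\big]\le4B+2 .
$$
This contradicts the lower bound on the mass of $Q_2$. So each antidiagonal contains at most two split blocks. ∎

Lemmas 1 and 2 yield the tiling theorem.

**Theorem 3.** In $O(m\log^2m)$ operations, Algorithm 1 outputs disjoint tiles such that:

(a) each tile has mass at most $4B+4$;

(b) the sides of the tiles sum to $O(m\log m)$;

(c) in every row $x$, the entries outside the tiles contribute at most a fraction $2^{-B}$ of $\sum_ye^{M(x,y)}$.

*Proof.* Step 2 gives (a). By Lemma 2, the visited blocks of any one size have total side at most $8m$. This gives (b) and, with Lemma 1, the running time. A discarded entry satisfies $M(x,y)<E(x)-2B$. The fraction in (c) is therefore at most $me^{-2B}\le2^{-B}$. ∎

## 4 Summing over the Tiles

A tile of side $t$ still has $t^2$ entries. We now compute all its row sums in time nearly linear in $t$, for the two kinds of matrices that arise in (1).

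### 4.1 Convolution with a log-concave sequence

**Theorem 4.** Let $\phi_0,\dots,\phi_a$ and $v_0,\dots,v_{a'}$ be stored numbers of absolute value at most $2^B$. Let $m$ be a power of two with $a+a'<m\le2^B$. Suppose that $\phi$ is entrywise within $\delta$ of a concave sequence $\phi^\circ$. Then all the sums
$$
\sum_y\exp(\phi_{x-y}+v_y),\qquad 0\le x\le a+a',
$$
can be computed to $B$ bits in $O(m\log^2m)$ operations.

*Proof.* Put $W=2^{B+3}$. Extend $\phi$ and $\phi^\circ$ in both directions, subtracting $W$ at each step away from $[0,a]$. The extension of $\phi^\circ$ is concave. Pad $v$ to length $m$ with the value $-W$. Original terms have exponent at least $-2\cdot2^B$, and new terms have exponent at most $-6\cdot2^B$. So the required sums change by a fraction at most $2^{-B}$.

The matrix $M(x,y)=\phi^\circ_{x-y}+v_y$ is Monge, and $\phi$ lets us read it within $\delta$. By Theorem 3(c) and Property 1, it suffices to sum over its tiles.

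On a tile of side $t\ge2$, the difference $x-y$ ranges over an interval $[k_0-t+1,k_0+t-1]$. The mass of the tile is
$$
2\phi^\circ_{k_0}-\phi^\circ_{k_0-t+1}-\phi^\circ_{k_0+t-1}\le4B+4 .
$$
A concave function vanishing at the ends of an interval is nonnegative and at most twice its value at the midpoint. Hence $\phi^\circ$ differs from its chord on this interval by at most $4B+4$. Using the chord of $\phi$, we can therefore write
$$
\phi_k=\alpha+\gamma k+\rho_k,\qquad |\rho_k|=O(B).
$$
Let $\zeta=\max_y(v_y-\gamma y)$ over the columns of the tile. Its row sums are
$$
e^{\alpha+\gamma x+\zeta}\sum_y e^{\rho_{x-y}}\,e^{v_y-\gamma y-\zeta}.
$$
The last sum is a convolution. Its inputs are at most $e^{O(B)}$. Each required output is at least $e^{-O(B)}$, because of the column attaining $\zeta$. Rounding the inputs to fixed point numbers of $O(B)$ bits thus causes relative error $O(2^{-B})$. By Property 2 the tile costs $O(t\log t)$ operations, and Theorem 3(b) gives the total. ∎

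No concavity is required of $v$. This is what makes the backward pass possible.

### 4.2 Summation over contingency tables

We next compute $\sum_c\exp(K(b,c)+v_c)$ for all $b$. The matrix need not be Monge, so we first cut it into blocks on which the mixed derivative is constant up to a bounded factor.

Write $G=\sum_{k=0}^dg_k(b,c)T^k$ with $g_d\not\equiv0$. Assumption 1 forces $d\ge1$. Let $\mathcal P$ consist of $q$, the nonzero polynomials among the $g_k$, and the resultant of $G$ and $\partial_TG$ with respect to $T$. The resultant is nonzero because $G$ is square-free. Thus $\mathcal P$ contains $O(1)$ nonzero polynomials, of degree at most some $D'=O(1)$.

**Definition 2.** A block with corner $z$ and side $s$ is *regular* if it lies in the interior of the box and
$$
\sum_{\alpha\ne0}|\partial^\alpha p(z)|\,(4s)^{|\alpha|}<\tfrac12|p(z)|\qquad\text{for all }p\in\mathcal P.\tag{5}
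$$

Here $\alpha$ ranges over multi-indices. The test takes $O(1)$ exact integer operations. By Taylor's formula, (5) implies $\frac12\le|p/p(z)|\le\frac32$ on the complex polydisc
$$
U:=\{(b,c)\in\mathbb C^2:\ |b-z_1|<4s,\ |c-z_2|<4s\}.
$$

**Lemma 5.** In $O(n\log n)$ operations, the integer tables can be partitioned into regular blocks and single entries whose sides sum to $O(n\log n)$.

*Proof.* Let $m$ be the least power of two exceeding $n$, and start from the $m\times m$ block. Drop blocks that contain no table, keep regular blocks and single entries, and split the rest. It suffices to show that $O(m/s)$ blocks of side $s$ are split. Only $O(m/s)$ blocks meet the boundary of the box, so we count the failures of (5).

Put $\Lambda=8(D'+1)^2s$. Suppose that every derivative $f=\partial^\alpha p$, including $p$ itself, satisfies
$$
|\partial_if(z)|\le|f(z)|/\Lambda,\qquad i=1,2.
$$
Then $|\partial^\alpha p(z)|\le|p(z)|\Lambda^{-|\alpha|}$ for all $\alpha$. Since $p\not\equiv0$, this forces $p(z)\ne0$, and (5) follows for $p$.

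A failure therefore gives such an $f$ and an $i$ with $|\partial_if(z)|>|f(z)|/\Lambda$. Restrict $f$ to the line through $z$ in direction $i$. The restriction is a nonzero univariate polynomial. Its logarithmic derivative is $\sum_j1/(z_i-r_j)$, summed over its at most $D'$ complex roots. So $z_i$ lies within $D'\Lambda=O(s)$ of a root; this also holds if $f(z)=0$.

For each of the $O(1)$ pairs $(f,i)$, this leaves $O(1)$ corners on each of the $m/s$ grid lines in direction $i$. ∎

**Lemma 6.** On the real square spanned by a regular block, $\partial_b\partial_c\Delta$ agrees with a holomorphic function $\tau$ on $U$. Either $\tau\equiv0$, or
$$
0<|\tau(u)|\le C|\tau(u')|\qquad\text{for all }u,u'\in U,
$$
where $C$ depends only on $D$.

*Proof.* Neither $g_d$ nor the resultant vanishes on $U$, and $U$ is simply connected. The roots of $G$ in $T$ are therefore $d$ holomorphic functions on $U$ that are distinct at every point. Since $q\ne0$ on the real square, $\partial_b\partial_c\Delta$ is continuous there. It thus agrees with one root function $\tau$.

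If $\tau$ vanishes somewhere, then so does $g_0$. Since members of $\mathcal P$ have no zeros in $U$, we get $g_0\equiv0$. Then $0$ is a root function, and distinctness gives $\tau\equiv0$.

Suppose now that $\tau$ has no zero. At each point, the two largest terms of $\sum_kg_k\tau^k=0$ differ in modulus by a factor of at most $d$. Let $k\ne l$ be their indices. The ratio $|g_l/g_k|$ is within a factor $3$ of its value at $z$, so
$$
\Big|\log|\tau|-\frac1{k-l}\log\Big|\frac{g_l(z)}{g_k(z)}\Big|\Big|\le\log(3d).
$$
Thus the range of $\log|\tau|$ lies in a union of at most $(d+1)^2$ fixed intervals of length $2\log(3d)$. This range is connected, so its length is at most $2(d+1)^2\log(3d)$. ∎

In particular, the mixed derivative has constant sign on a regular block. After possibly reversing the columns, $K(b,c)+v_c$ is Monge there, and Algorithm 1 applies.

**Lemma 7.** Let $|v_c|\le2^B$ for all $c$. For a tile of side $t$ in a regular block, all row sums $\sigma(b)=\sum_c\exp(K(b,c)+v_c)$ over the tile can be computed to $B$ bits in $O(tB)$ operations.

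*Proof.* Assume $t\ge2$, and let $(b_0,c_0)$ be the smallest indices of the tile. Its mass is the integral of $\frac n\mu|\tau|$ over a square of side $t-1$. Theorem 3(a) and Lemma 6 give
$$
\frac n\mu|\tau|\le\frac{4C(4B+4)}{t^2}\qquad\text{throughout }U.
$$
For each column $c$ of the tile, define
$$
H(b,c):=\frac n\mu\int_{b_0}^b\!\int_{c_0}^c\tau(b',c')\,dc'\,db' .
$$
For complex $b$ with $|b-b_0|\le3t$, the integration stays in $U$, since $|b-z_1|\le3t+(s-t)\le 3s$. So $H(\cdot,c)$ is holomorphic on a neighborhood of this disc, and on the disc
$$
|H(b,c)|\le H_0:=12C(4B+4).
$$
This bound does not involve $\mu$. On the tile,
$$
K(b,c)=K(b,c_0)+K(b_0,c)-K(b_0,c_0)+H(b,c).
$$
Consequently,
$$
\sigma(b)=\sigma(b_0)\,e^{K(b,c_0)-K(b_0,c_0)}F(b),\qquad F(b):=\sum_ca_ce^{H(b,c)},\tag{6}
$$
where the weights $a_c=e^{K(b_0,c)+v_c}/\sigma(b_0)$ are positive and sum to one. Hence $|F|\le e^{H_0}$ on the disc, and $F\ge e^{-H_0}$ on the rows of the tile.

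Let $r=O(B)$ be the least power of two with $r\ge3H_0+B$. If $t\le r$, sum the tile directly. Otherwise, sum only the $r$ rows $b_j=b_0+jt/r$ for $0\le j<r$. By (6) this gives the values $F(b_j)$. Let $P$ be their interpolating polynomial, and put $\ell(b)=\prod_j(b-b_j)$. For every row $b$ of the tile, Hermite's remainder formula gives
$$
|F(b)-P(b)|=\left|\frac1{2\pi i}\oint_{|u-b_0|=3t}\frac{\ell(b)F(u)}{\ell(u)(u-b)}\,du\right|\le\frac32\,2^{-r}e^{H_0}.
$$
Here we used $|\ell(b)|\le t^r$, $|\ell(u)|\ge(2t)^r$ and $|u-b|\ge2t$. The relative error is at most $\frac32\,2^{-r}e^{2H_0}\le\frac32\,2^{-B}$.

The Lagrange formula evaluates $P$ in $O(r)$ operations per row. On the tile, the absolute values of the Lagrange basis polynomials sum to at most
$$
\sum_{j=0}^{r-1}\frac{r^{r-1}}{j!\,(r-1-j)!}=\frac{(2r)^{r-1}}{(r-1)!}\le e^{2r}.
$$
Relative rounding errors are thus amplified by at most $e^{2r+2H_0}=2^{O(B)}$, so $O(B)$ working bits suffice. Finally, (6) recovers $\log\sigma(b)$. ∎

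Lemmas 5–7 together give the following.

**Theorem 8.** Under Assumption 1, for any $v$ with $|v_c|\le2^B$, all the sums
$$
\sum_{c=0}^{n_-}\exp(K(b,c)+v_c),\qquad 0\le b\le n_+,
$$
can be computed to $B$ bits in $O(nB\log^2n)$ operations.

*Proof.* A regular block of side $s$ is tiled in $O(s\log^2s)$ operations. By Lemma 7 and Theorem 3(b), summing its tiles costs $O(sB\log s)$. By Theorem 3(c), this gives its row sums to $B$ bits. Now add the contributions of the blocks and single entries of Lemma 5. Property 1 preserves the accuracy. The running time follows because the sides sum to $O(n\log n)$ and $\log_2 s\le B$. ∎

## 5 Application to Regularized Risk Minimization

We first check Assumption 1 for the usual scores.

**Example 1: the $F_1$ score.** Here
$$
\Delta=1-F_1=\frac{b+c}{2n_+-b+c},\qquad \partial_b\partial_c\Delta=-\frac{2(b+c)}{(2n_+-b+c)^3}.
$$
Take $q=1$ and $G=(2n_+-b+c)^3T+2(b+c)$. Other rational scores, including $F_\beta$ and the Jaccard index, are handled in the same way.

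**Example 2: roots and logarithms.** The Matthews correlation and the G-mean have the form $r_1\sqrt{r_2}$ with $r_1,r_2$ rational. The square of their mixed derivative is rational, so $G$ can be taken quadratic in $T$. Mutual information is a linear combination of terms $a\log a$ with $a$ affine, and its mixed derivative is rational.

**Example 3: semialgebraic losses.** Let $\Delta$ be any fixed semialgebraic function of $(b,c,n_+,n_-)$ defined over $\mathbb Q$. This covers all formulas built from arithmetic, radicals and case distinctions.

For each $(n_+,n_-)$, the set where $\Delta$ is not locally $C^2$ has empty interior, and so does the graph of its mixed derivative [15]. By quantifier elimination, both sets are described by sign conditions on fixed lists of integer polynomials, with $n_\pm$ as parameters. Substitute $n_\pm$ and delete the polynomials that become identically zero. Away from the zeros of the remaining ones, all signs are locally constant. Each set, having empty interior, therefore lies in the zero set of the product of its list. These two products serve as $q$ and $G$.

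### 5.1 Computing the smoothed gradient

For a set $N$ of examples, let
$$
V_N(j):=\sum_{S\subseteq N,\ |S|=j}\exp\Big(\sum_{i\in S}\theta_i\Big),\qquad 0\le j\le|N|.
$$
By Newton's inequalities for elementary symmetric polynomials, $\log V_N$ is concave. Write $V_+$ and $V_-$ when $N$ is a whole class. Algorithm 2 arranges the forward and backward passes of [1] on balanced trees, as in [7].

> **Algorithm 2: Normalizer and marginals.** Build a balanced binary tree on each class. Denote the children of a node $N$ by $N'$ and $N''$, in either order.
> 1. Set $V_{\{i\}}=(1,e^{\theta_i})$. Going up, compute $V_N=V_{N'}*V_{N''}$ by Theorem 4.
> 2. By Theorem 8, compute $\eta_-(b)=\sum_ce^{K(b,c)}V_-(c)$ and $\eta_+(c)=\sum_be^{K(b,c)}V_+(b)$.
> 3. Set $\xi=\eta_-$ at the positive root and $\xi=\eta_+$ at the negative root. Going down, use Theorem 4 to compute $\xi_{N'}(j)=\sum_kV_{N''}(k)\,\xi_N(j+k)$ for $0\le j\le|N'|$.
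> 4. Return $Z=\sum_bV_+(b)\eta_-(b)$ and $p_i=e^{\theta_i}\xi_{\{i\}}(1)/Z$.

**Theorem 9.** Under Assumption 1, Algorithm 2 computes $Z$ and all of $p_1,\dots,p_n$ to $B$ bits in $O(nB\log^2n)$ operations on numbers of $O(B)$ bits.

*Proof.* Grouping (1) by $b(S)$ and $c(S)$ gives the formula for $Z$. Let $I_+$ be the positive class. By induction from its root,
$$
\xi_N(j)=\sum_kV_{I_+\setminus N}(k)\,\eta_-(j+k).
$$
Hence $e^{\theta_i}\xi_{\{i\}}(1)$ is the total weight of the sets containing $i$. The negative class is symmetric. Step 3 is part of the convolution of $\xi_N$ with the reversal of $V_{N''}$, which is log-concave. So every convolution has the form required by Theorem 4.

All exact logarithms in Steps 1–3 have absolute value at most $2^B+n(2^B+1)\le2^{3B}$. Run the subroutines with a sufficiently large constant multiple $B'$ of $B$. Let $\epsilon=O(2^{-B'})$ bound the error of reading an input, and the error of one call on its stored arguments. Property 1 then gives the following bounds.

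- By induction, the error in $\log V_N$ is at most $(2|N|-1)\epsilon$. This is below the tolerance (3) for $B'$, so the calls to Theorem 4 are valid.
- The error in $\log\eta_\pm$ is at most $2n\epsilon$.
- Descending to $N'$ adds error at most $2|N''|\epsilon$. The siblings along a path are disjoint, so every $\log\xi_N$ has error at most $4n\epsilon$.

The final errors are therefore $O(n\epsilon)=O(2^{-B})$.

Each level of a tree costs $O(n\log^2n)$ operations, for a total of $O(n\log^3n)$. Step 2 costs $O(nB\log^2n)$, which dominates because $n<2^B$. ∎

By (2), one evaluation of $\nabla R_\mu$ now takes two products with the data matrix and $O(nB\log^2n)$ further operations. Its error is $O(2^{-B})\max_i\|\mathbf x_i\|$. Halving $\mu$ or the permitted error increases $B$ by at most one.

**Remark 1.** If the loss depends on a single count, Step 2 is unnecessary. Algorithm 2 then needs no assumption on the loss. It performs inference with an arbitrary finite cardinality potential, to relative accuracy, in $O(n\log^3n)$ operations on $O(B)$-bit numbers.

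### 5.2 No smoothing

**Corollary 10.** Under Assumption 1, a set $S$ attaining $R(\mathbf w)$ can be found with $O(n\log n)$ evaluations of $\Delta$, arithmetic operations and exact comparisons.

*Proof.* Sort the numbers $-2y_i\langle\mathbf w,\mathbf x_i\rangle/n$ within each class, and let $P_\pm(j)$ be the sum of the $j$ largest. As in [2],
$$
R(\mathbf w)=\max_{b,c}\{\Delta(b,c)+P_+(b)+P_-(c)\}.
$$
On a regular block of side $s$, this matrix is Monge up to column reversal. Its row maxima can be found with $O(s)$ evaluations and comparisons [9]. Now sum over the partition of Lemma 5. ∎

## 6 Lower Bounds

### 6.1 Monge losses given as a black box

For $\mu=0$, the Monge property alone gives a near-linear algorithm. After smoothing this is no longer true.

**Theorem 11.** Suppose a randomized algorithm estimates $\log Z$ within $1/(2n^4)$, with probability at least $2/3$, for every $\theta$ and every nondecreasing Monge matrix $K$ given as a black box. Then it reads $\Omega(n^2)$ entries in the worst case, even for $B=O(\log n)$.

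*Proof.* Let $n_+=n_-=m$ and $\theta_i=-(1+\log m)$. Put
$$
K(b,c)=A(b)+A(c)+\frac{bc}{m^2},\qquad A(j)=j(1+\log m)-\log\binom mj .
$$
All increments of $A$ are at least $1$, and every unit rectangle has mass $m^{-2}$. So $K$ is nondecreasing and Monge, and remains so when any single entry is raised by $m^{-2}$.

We have $Z=\sum_{b,c}e^{bc/m^2}<11m^2$. Raising one entry increases $Z$ by at least $m^{-2}$. It thus increases $\log Z$ by at least $1/(12m^4)>1/n^4$. The algorithm must therefore detect whether an unknown one of the $(m+1)^2$ entries was raised, which takes $\Omega(m^2)$ queries. ∎

### 6.2 Losses depending on three counts

Now divide the examples into three groups, and let $\Delta$ depend on the numbers $i,j,k$ of errors in them. This occurs, for example, when two kinds of false positives are distinguished. For polynomial $\Delta$, applying Theorem 8 to each slice $k=\text{const}$ gives $Z$ and the three root messages of Algorithm 2. All marginals then follow in $O(n^2B\log^2n)$ operations in total.

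To show that the exponent is best possible, we use the following problem. Given sequences $f,g,h$ of integers in $[-W,W]$, indexed by $0,\dots,m$, decide whether $f_i+g_j\le h_{i+j}$ whenever $i+j\le m$. Cygan et al. [16] proved that an $O(m^{2-\epsilon}\operatorname{polylog}W)$ algorithm for it gives an $O(m^{2-\epsilon'}\operatorname{polylog}W)$ algorithm for $(\min,+)$-convolution, for some $\epsilon'>0$. The $(\min,+)$-convolution conjecture states that no such algorithm exists.

**Theorem 12.** Let $\Delta(i,j,k)=ik+jk-ij$. Under the $(\min,+)$-convolution conjecture, there is no $\epsilon>0$ for which $\log Z$ can be estimated within $1/2$ in time $n^{2-\epsilon}B^{O(1)}$.

*Proof.* Use three groups of size $m$, so that $n=3m$. Put $\gamma=2n$ and $\beta=4\gamma W$, and choose $\mu$ so that $K=2\beta\Delta$. The sequences
$$
P_1(i)=\gamma f_i-\beta i^2,\qquad P_2(j)=\gamma g_j-\beta j^2,\qquad P_3(k)=-\gamma h_k-\beta k^2
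$$
are concave. In group $a$, take the successive increments of $P_a$ as the values $\theta$. The largest sum of $j$ of them is $P_a(j)-P_a(0)$. After adding the known constant $\sum_aP_a(0)$, the largest exponent in $Z$ becomes
$$
\max_{i,j,k}\big\{\gamma(f_i+g_j-h_k)-\beta(i+j-k)^2\big\}.
$$
Terms with $k\ne i+j$ are negative. So this maximum is at most $0$ if all the inequalities hold, and at least $2n$ otherwise. Since $\log Z$ lies between the largest exponent and that exponent plus $n\log2$, the estimate distinguishes the two cases. Finally, $B=O(\log(nW))$ suffices for this instance. ∎

## 7 Discussion

For every semialgebraic loss on a binary contingency table, the smoothed gradient can be computed in near-linear time, with only polylogarithmic dependence on $1/\mu$ in the bit cost. The result concerns the cost of an iteration and leaves the smoothed objective of [1] unchanged. We have not optimized the constants, which depend on $D$, and have not measured the sample size at which the method overtakes the dynamic program.

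Theorems 4 and 8 apply outside classification as well. For instance, Theorem 8 performs one log-domain Sinkhorn update on a uniform one-dimensional grid, for any semialgebraic cost and any regularization level. For polynomial losses in $k\ge4$ counts, slicing gives $n^{k-1}B^{O(1)}$ operations, and we do not know the optimal exponent.
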